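# The Euler characteristic of a Poisson fibre system and the sine transform of its directions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how far the directional distribution can influence the specific Euler characteristic of a stationary Boolean model of round cylinders in $\mathbb R^3$. For cylinders of equal radius that are not all parallel, we show that it changes sign at a porosity between $e^{-24/\pi^2}\approx0.088$ and $e^{-2}\approx0.135$. The first value occurs only for the isotropic model, and the second only for models with two fibre directions. One bound comes from a new sharp inequality for the mixed projection body of two zonoids, the other from the recent proof of Petty's conjecture in dimension three. For radii independent of the directions, we also determine the directional distributions that minimize the Euler characteristic and show that all maximizers are finitely supported. At high intensity $\gamma$, with the radius distribution fixed, the maximizers have of the order of $\gamma^2$ directions.

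*Keywords:* Boolean model, convex cylinder, directional distribution, Euler characteristic, mixed projection body, sine transform, zonoid

*MSC 2020:* 60D05, 52A39, 52A40, 52A22

## 1. Introduction

Boolean models of cylinders are a standard description of fibrous materials. Hoffmann [9] showed that their directional distribution $\mu$ can be estimated from intersections with line segments, which measure the sine transform of $\mu$. The other two quantities he uses, volume fraction and specific surface area, do not depend on $\mu$ at all.

The specific Euler characteristic $\overline\chi$ does depend on $\mu$. Unless all fibres are parallel, it is negative for a sparse system, where crossing fibres form handles, and positive for a dense one, where isolated pores remain. How much can the porosity at which it changes sign be moved by rearranging the fibre directions, and which arrangements make $\overline\chi$ smallest or largest?

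Mean value formulas for anisotropic cylinder models are available in [8], [16] and [1]. The zero of $\overline\chi$ is used as an approximation to percolation thresholds, and its dependence on anisotropy was studied for planar models of rectangles in [10]. We have not found bounds for the cylinder model that hold for all $\mu$.

When radius and direction are independent, the zero is determined by the ratio of two functionals of the sine transform: its integral against $\mu$, and the volume of the convex body of which it is the support function. In Section 2 we find the exact range of this ratio. Maresch and Schuster [13] bounded the same volume by constants, for measures with isotropic second moments. That does not control the ratio, since both of its terms tend to zero as the fibres become aligned.

Our upper bound is a special case of an inequality for two zonoids. When the zonoids coincide, this inequality reduces to Saroglou's theorem [14] that $V(\Pi K)\leqslant8V(K)^2$ for three-dimensional zonoids. The lower bound is a short consequence of Petty's inequality, recently proved in dimension three by Chen, Feng, Li, Xi and Xu [3]. It uses Lutwak's mixed bodies, in the spirit of [11] and [12].

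In Section 3 we locate the change of sign and study the extremal distributions. Isotropy minimizes $\overline\chi$ until the isotropic model reaches its zero, but it never maximizes $\overline\chi$. The maximizers have finitely many directions, and we determine the order of their number at high intensity. The proofs are collected in the Appendix.

## 2. The volume of a sum of discs

### 2.1. Preliminaries and notation

Let $B^3$ be the unit ball of $\mathbb R^3$, $\omega$ the spherical Lebesgue measure on $S^2$, and $\sigma=\omega/4\pi$. We write $V$ for volume and mixed volume, $h_K$ for the support function, and $[a,b,c]$ for the determinant of three vectors. Our reference for convex geometry is [17].

An integrable random vector $a$ *generates* the zonoid $K$ if $h_K(x)=\frac12\mathbb E|\langle a,x\rangle|$. Up to translation, every zonoid arises in this way. If independent vectors $a,b,c$ generate $K,L,M$, then
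$$V(K,L,M)=\tfrac16\,\mathbb E|[a,b,c]|.\tag{2.1}$$
The mixed projection body of compact convex sets $K,L$ is defined by $h_{\Pi(K,L)}(x)=3V(K,L,[0,x])$, and $\Pi K:=\Pi(K,K)$. For zonoids as above, $\Pi(K,L)$ is generated by $a\times b$.

For $u,v\in S^2$ put $s(u,v):=\|u\times v\|$. This is the operator norm of $uu^{\mathsf T}-vv^{\mathsf T}$, so it satisfies the triangle inequality. The sine transform of a finite signed measure $\rho$ is
$$\mathbf S\rho(u):=\int_{S^2}s(u,v)\,\rho(\mathrm dv).$$
The unit disc $B(v)\subseteq v^\perp$ has support function $s(\cdot,v)$. It is generated by $\pi n$, where $n$ is uniform on $S^2\cap v^\perp$. Put
$$T(u,v,w):=V(B(u),B(v),B(w)).$$
A measure in place of an argument of $s$ or $T$ means integration in that argument.

Throughout, $\mu$ is an even probability measure on $S^2$. Let $D_\mu$ be the convex set with support function $\mathbf S\mu$, and let
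$$E(\mu):=s(\mu,\mu),\qquad W(\mu):=V(D_\mu)=T(\mu,\mu,\mu).$$
Since $\mathbf S\sigma=\pi/4$, we have $E(\sigma)=\pi/4$ and $W(\sigma)=\pi^4/48$.

A pair $\{u,-u\}$ in the support of $\mu$ is called an *axis* of $\mu$, and $\mu(\{u,-u\})$ is its *weight*. We call $\mu$ *uniaxial* if it has only one axis, that is, if $E(\mu)=0$.

### 2.2. Mixed projection bodies

For $i\in\{1,2,3\}$, let $i'$ and $i''$ be the other two indices. Given $a_1,a_2,a_3,b_1,b_2,b_3\in\mathbb R^3$, define
$$\Sigma_1:=\sum_{\psi\in S_3}\big|[a_1\times b_{\psi(1)},\,a_2\times b_{\psi(2)},\,a_3\times b_{\psi(3)}]\big|,$$
$$\Sigma_2:=\sum_{i,j=1}^3\big|[a_{i'},a_{i''},b_j]\,[a_i,b_{j'},b_{j''}]\big|.$$

**Lemma 1.** *We have*
$$\Sigma_1+\big|[a_1,a_2,a_3]\,[b_1,b_2,b_3]\big|\leqslant\Sigma_2.$$
*If two of the $a_i$ are linearly dependent, then $\Sigma_1=\Sigma_2$. Otherwise $\Sigma_1<\Sigma_2$ for some choice of $b_1,b_2,b_3$.*

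We use the following result [3, Theorem 1.1]. Every convex body $M\subseteq\mathbb R^3$ with interior points satisfies
$$V(\Pi M)\geqslant\frac{3\pi^2}{4}V(M)^2,\tag{2.2}$$
with equality exactly for ellipsoids.

**Theorem 1.** *Let $K,L\subseteq\mathbb R^3$ be non-empty, compact and convex.*

(a) *If $K$ and $L$ are zonoids, then*
$$V(\Pi(K,L))+V(K)V(L)\leqslant9\,V(K,K,L)\,V(K,L,L).$$
*Equality holds whenever $K$ is a parallelogram.*

(b) *For arbitrary $K$ and $L$,*
$$V(\Pi(K,L))\geqslant\frac{3\pi^2}{4}\,V(K,K,L)\,V(K,L,L).$$
*Equality holds if $K=L$ is an ellipsoid.*

Part (a) does not extend to all symmetric bodies, since the octahedron $O$ has $V(\Pi O)=9V(O)^2$.

### 2.3. The sine transform

Taking $L=B^3$ gives the range of $W/E$.

**Corollary 1.** *For every even probability measure $\mu$ on $S^2$,*
$$\frac{\pi^3}{12}E(\mu)\leqslant W(\mu)\leqslant\pi E(\mu)-\frac{2\pi}{9}\int_{(S^2)^3}|[u,v,w]|\,\mu^{\otimes3}(\mathrm d(u,v,w)).\tag{2.3}$$
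*Suppose that $\mu$ is not uniaxial. Then equality holds on the left if and only if $\mu=\sigma$, and $W(\mu)=\pi E(\mu)$ if and only if $\mu$ has exactly two axes.*

## 3. The Euler characteristic for processes of convex cylinders

### 3.1. Preliminaries and notation

Let $(r,v)$ be a random element of $(0,\infty)\times S^2$ with law $\mathbb Q$. We assume that $v$ has the even law $\mu$, and that $R^{(1)}:=\mathbb Er$ and $R^{(2)}:=\mathbb Er^2$ are finite. For $\gamma>0$, let $X$ be the Poisson process of cylinders $y+rB(v)+\mathbb Rv$, $y\in v^\perp$, with intensity measure
$$\Theta=\gamma\,\lambda_{v^\perp}(\mathrm dy)\,\mathbb Q(\mathrm d(r,v)).$$
Here $\lambda_{v^\perp}$ is Lebesgue measure on $v^\perp$. The union $Z$ of these cylinders has porosity
$$\mathbb P(0\notin Z)=e^{-\eta},\qquad\eta:=\pi\gamma R^{(2)}.$$
Its specific Euler characteristic is
$$\overline\chi:=\lim_{t\to\infty}\frac{\mathbb E\chi(Z\cap tB^3)}{V(tB^3)}.$$

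General expansions of such mean values in mixed functionals are given in [8]. We need the following explicit form, for which we include a direct proof by the classical method of counting tangent points.

**Lemma 2.** *Let $(r_i,v_i)$, $i=1,2,3$, be independent with law $\mathbb Q$. Then*
$$\overline\chi=e^{-\eta}\Big(\gamma^3\,\mathbb E\big[r_1r_2r_3T(v_1,v_2,v_3)\big]-2\gamma^2\,\mathbb E\big[r_1s(v_1,v_2)\big]\Big).$$

Suppose that $r$ and $v$ are independent, as in [9]. With $\tau:=\pi\gamma(R^{(1)})^2$, the formula becomes
$$\overline\chi=\frac{\gamma^2R^{(1)}e^{-\eta}}{\pi}\,G_\tau(\mu),\qquad G_\tau(\mu):=\tau W(\mu)-2\pi E(\mu).\tag{3.1}$$
If all radii are equal, then $\tau=\eta$.

The volume, surface and line segment formulas in [9] involve only $\gamma R^{(1)}$, $\gamma R^{(2)}$ and $\mu$. Once these are known, (3.1) also determines $\gamma$, provided that $\mu$ is not uniaxial.

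### 3.2. The change of sign

**Theorem 2.** *Let radius and direction be independent, and suppose that $\mu$ is not uniaxial. Then $\overline\chi$ has the sign of $\tau-\tau^*(\mu)$, where $\tau^*(\mu):=2\pi E(\mu)/W(\mu)$ satisfies*
$$2\leqslant\tau^*(\mu)\leqslant\frac{24}{\pi^2}.$$
*The lower bound is attained exactly when $\mu$ has two axes, and the upper bound exactly when $\mu=\sigma$. Every intermediate value occurs.*

For equal radii, the sign therefore changes at a porosity between about $8.8\,\%$ and $13.5\,\%$. This includes systems that are arbitrarily close to parallel. For two axes, neither their angle nor their weights affect the position of the zero.

One bound survives when the radius may depend on the direction.

**Corollary 2.** *Let $\mathbb Q$ be arbitrary as in Section 3.1, with $\mu$ not uniaxial. If the porosity exceeds $e^{-1}$, then $\overline\chi<0$. The constant $e^{-1}$ cannot be lowered. In this generality, the sign can change at an arbitrarily small porosity.*

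### 3.3. Extremal directional distributions

We now fix $\gamma$ and the law of $r$, take $r$ and $v$ independent, and vary $\mu$. This leaves the porosity and the specific surface area unchanged. By (3.1) and weak compactness, $\overline\chi$ attains its minimum and its maximum.

**Theorem 3.** *In this setting the following hold.*

(a) *For $\tau<24/\pi^2$, the only minimizer of $\overline\chi$ is $\sigma$. For $\tau>24/\pi^2$, the minimizers are the uniaxial measures.*

(b) *For every $\tau>0$, each maximizer has finitely many axes. For $\tau<2$, the maximizers are the uniaxial measures. For $\tau>2$, each axis of a maximizer has weight less than $2/\tau$.*

(c) *There is a $\tau_1>2$ such that, for $2<\tau<\tau_1$, the maximizers are exactly the measures with two orthogonal axes of equal weight.*

(d) *There are absolute constants $c,C,\tau_2>0$ such that, for $\tau\geqslant\tau_2$, the number $N$ of axes of any maximizer satisfies*
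$$c\tau^2\leqslant N\leqslant C\tau^2.$$

We do not determine the largest possible $\tau_1$ or identify the maximizers beyond it.

Only Theorem 1(b) and its consequences rely on the preprint [3]. These are the left inequality in (2.3) and the upper bound in Theorem 2, with their equality cases, and Theorem 3(a). Saroglou's earlier bound $V(\Pi M)\geqslant6V(M)^2$ from [15], used in place of (2.2), gives $\tau^*(\mu)\leqslant3$.

## Appendix. Proofs

Below, $c$ and $C$ are positive absolute constants whose values may change. We write $x\asymp y$ for $cy\leqslant x\leqslant Cy$.

**Proof of Lemma 1.** A linear map applied to all six vectors multiplies every term by the square of its determinant. By continuity, it therefore suffices to prove the inequality when $a_i=e_i$.

Let $b_{ij}$ be the $i$th coordinate of $b_j$, and put $t_\psi:=b_{1\psi(1)}b_{2\psi(2)}b_{3\psi(3)}$. Denote the three products belonging to even permutations by $p_1,p_2,p_3$, and the other three by $q_1,q_2,q_3$. Then
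$$[b_1,b_2,b_3]=\sum_ip_i-\sum_iq_i.$$

We have $[e_1\times x,e_2\times y,e_3\times z]=x_2y_3z_1-x_3y_1z_2$. Hence the term of $\Sigma_1$ with index $\psi$ is the distance between the two other products of the same parity as $\psi$.

The term of $\Sigma_2$ with index $(i,j)$ is the absolute value of $b_{ij}$ times its minor. This is the distance between the products of the two permutations that send $i$ to $j$. One of them is even and one is odd, and each even–odd pair occurs exactly once. Thus
$$\Sigma_1=\sum_{i<j}\big(|p_i-p_j|+|q_i-q_j|\big),\qquad\Sigma_2=\sum_{i,j}|p_i-q_j|.$$

We now use the usual proof that the line has negative type. Let $f(t):=\#\{i:p_i\leqslant t\}$ and $g(t):=\#\{j:q_j\leqslant t\}$. Counting the pairs separated by $t$ gives
$$\Sigma_2-\Sigma_1=\int_{\mathbb R}\big(f(3-g)+g(3-f)-f(3-f)-g(3-g)\big)\,\mathrm dt=\int_{\mathbb R}(f-g)^2\,\mathrm dt.$$
Since $f-g$ is integer-valued, the last integral is at least $\int|f-g|\geqslant|\sum p_i-\sum q_i|$. This proves the inequality.

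Both sums are symmetric in the $a_i$ and absolutely homogeneous in each vector. If $a_1=a_2=a$, the identity $(a\times x)\times(a\times y)=[a,x,y]a$ shows that both equal
$$2\sum_j\big|[a,a_3,b_j]\,[a,b_{j'},b_{j''}]\big|.$$
If the $a_i$ are linearly independent, then $\Sigma_1<\Sigma_2$ for all independent $b_j$.

In the remaining case the $a_i$ are coplanar and pairwise independent. We may assume that $a_1=e_1$, $a_2=e_2$ and $a_3=-e_1-e_2$. Take $b_j=a_j+e_3$. The terms of $\Sigma_1$ are $3$ for the two $3$-cycles and $0$ otherwise. The terms of $\Sigma_2$ are $2$ for $i=j$ and $1$ otherwise. So $\Sigma_1=6<12=\Sigma_2$. $\square$

**Proof of Theorem 1.** (a) Let the six vectors be independent, with the $a_i$ generating $K$ and the $b_j$ generating $L$. By (2.1),
$$\mathbb E\Sigma_1=36\,V(\Pi(K,L)),\qquad\mathbb E\Sigma_2=9\cdot36\,V(K,K,L)V(K,L,L).$$
The remaining term in Lemma 1 has mean $36\,V(K)V(L)$, and the inequality follows. A parallelogram is generated by a vector taking two values. Two of the $a_i$ then coincide, so equality holds.

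(b) We may assume that the right-hand side is positive. Then $\dim K\geqslant2$, $\dim L\geqslant2$ and $\dim(K+L)=3$. Hence $V(K,L,[0,x])>0$ for all $x\neq0$, so the mixed area measure $S(K,L,\cdot)$ is not concentrated on a great circle. Its centroid is the origin.

Minkowski's existence theorem gives a body $M$ with interior points and $S(M,M,\cdot)=S(K,L,\cdot)$. This is the mixed body of [11]. It satisfies
$$\Pi M=\Pi(K,L),\qquad V(M)=V(K,M,L),\qquad V(M,M,L)=V(K,L,L).$$
By the Aleksandrov–Fenchel inequality,
$$V(M)^2=V(K,M,L)^2\geqslant V(K,K,L)\,V(M,M,L)=V(K,K,L)\,V(K,L,L).\tag{A.1}$$
Now apply (2.2). If $K=L$ is an ellipsoid, we may take $M=K$, and both inequalities are equalities. $\square$

**Proof of Corollary 1.** Let $K_\mu$ be generated by a vector with law $\mu$. The ball $B^3$ is generated by $4\xi$, where $\xi$ has law $\sigma$. It follows that
$$\Pi(K_\mu,B^3)=D_\mu,\qquad V(K_\mu,K_\mu,B^3)=\frac{E(\mu)}3,\qquad V(K_\mu,B^3,B^3)=\frac\pi3.\tag{A.2}$$
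Together with (2.1), Theorem 1 now gives (2.3).

Next apply Lemma 1 with fixed unit vectors $(a_1,a_2,a_3)=(u,v,w)$ and independent $b_j$ generating $B^3$. Then
$$\Delta(u,v,w):=\frac\pi3\big(s(u,v)+s(v,w)+s(w,u)\big)-T(u,v,w)=\frac{\mathbb E(\Sigma_2-\Sigma_1)}{36}\geqslant0.\tag{A.3}$$
By the last part of Lemma 1, continuity and homogeneity, $\Delta$ vanishes exactly when two of its arguments are parallel. Moreover,
$$\pi E(\mu)-W(\mu)=\Delta(\mu,\mu,\mu).\tag{A.4}$$
This is zero if and only if $\mu$ has at most two axes.

Equality holds on the left of (2.3) for $\mu=\sigma$. Conversely, suppose that it holds and that $E(\mu)>0$. Then $M$ is an ellipsoid, and equality holds in (A.1) with $K=K_\mu$ and $L=B^3$. When the reference body is a ball, this forces $K$ and $M$ to be homothetic [17, Section 7.6].

Consequently $S(M,M,\cdot)$ is a multiple of $S(M,B^3,\cdot)$. The product of the principal radii of $M$ is thus a constant multiple of their sum, so $M$ has constant mean curvature. An ellipsoid with this property is a ball. Hence $K_\mu$ is a ball, and $\mu=\sigma$ because the cosine transform is injective on even measures. $\square$

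**Proof of Lemma 2.** Let $K=tB^3$. Choose orthonormal coordinates with $\mu(e_1^\perp)=0$, and order $\mathbb R^3$ lexicographically. For a finite set $I\subseteq X$, put $K_I:=K\cap\bigcap_{F\in I}F$. Inclusion–exclusion gives
$$1-\chi(Z\cap K)=\sum_{I:\,K_I\neq\emptyset}(-1)^{|I|},$$
where $I=\emptyset$ is included. The sum is absolutely integrable, because the number of cylinders hitting $K$ is Poisson with finite mean.

Group the terms according to the least point $x$ of $K_I$. Suppose that $x$ is interior to some $F\in X$. By convexity, adding $F$ to $I$ or removing it from $I$ does not change the least point. These terms therefore cancel in pairs. The multivariate Mecke formula gives
$$1-\mathbb E\chi(Z\cap K)=e^{-\eta}\Big(1+\sum_{k\geqslant1}\frac{(-1)^k}{k!}\Theta^k(A_k)\Big).\tag{A.5}$$
Here $A_k$ consists of the tuples for which $K\cap F_1\cap\dots\cap F_k$ is non-empty and has its least point on every $\partial F_i$. Clearly $\Theta(A_1)\leqslant\pi\gamma\,\mathbb E(t+r)^2=O(t^2)$.

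For $k\geqslant2$, fix the radii and directions and consider the map
$$(x,n_1,\dots,n_k)\longmapsto\big(x|v_i^\perp-r_in_i\big)_{i=1}^k,\qquad x\in K,\quad n_i\in S^2\cap v_i^\perp.$$
Its value gives the positions of the cylinders that have $x$ as a boundary point, with outer normals $n_i$. The domain has dimension $3+k$ and the target has dimension $2k$. Hence $\Theta^k(A_k)=0$ for $k\geqslant4$.

*The case $k=3$.* Points $x\in\partial K$ contribute a null set. The Jacobian of the map is $r_1r_2r_3|[n_1,n_2,n_3]|$, and its zero set also has a null image. Elsewhere write $e_1=\sum\alpha_in_i$. Since $v_i\notin e_1^\perp$, all $\alpha_i$ are non-zero for almost all normals.

An interior point $x$ of $K$ is then the least point exactly when all $\alpha_i<0$. This holds for one of the eight choices of signs of the normals. The least point is unique, so the area formula and (2.1) yield
$$\Theta^3(A_3)=\gamma^3V(K)\frac{(2\pi)^3}{8}\,\mathbb E\big[r_1r_2r_3|[n_1,n_2,n_3]|\big]=6\gamma^3V(K)\,\mathbb E\big[r_1r_2r_3T(v_1,v_2,v_3)\big],$$
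where, given the $(r_i,v_i)$, the normals are independent and uniform.

*The case $k=2$.* Restricted to $x\in\partial K$, the map has Jacobian at most $r_1r_2$. These points contribute $O(t^2)$.

A least point in the interior of $K$ is the least point of $F_1\cap F_2$. This set has a least point only if the cylinders are not parallel, and that point then lies on both boundaries. Let $n$ be a unit normal to $v_1$ and $v_2$. Parametrize the positions by
$$y_1=z|v_1^\perp,\qquad y_2=z|v_2^\perp+\beta n,\qquad(z,\beta)\in\mathbb R^3\times\mathbb R.$$
The Jacobian is $s(v_1,v_2)$. The cylinders meet exactly when $|\beta|\leqslant r_1+r_2$, and the least point has the form $z+x(\beta)$. Thus
$$\Theta^2(A_2)=2\gamma^2V(K)\,\mathbb E\big[(r_1+r_2)s(v_1,v_2)\big]+O(t^2).$$
Substitution in (A.5) completes the proof. $\square$

**Proof of Theorem 2.** The bounds and their equality cases follow from (3.1) and Corollary 1. The function $\tau^*$ is continuous on the segment joining $\sigma$ to a measure with two axes, so it takes all intermediate values. $\square$

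**Proof of Corollary 2.** Put $s_i:=s(v_{i'},v_{i''})$. By Lemma 2 and symmetrization, $\overline\chi$ is a positive multiple of
$$\mathbb E\Big[r_1r_2r_3\Big(\eta\,T(v_1,v_2,v_3)-\frac\pi3\sum_{i\neq j}s_i\frac{r_i}{r_j}\Big)\Big].$$
Label the three numbers so that $s_1\leqslant s_2\leqslant s_3$. Since $s_3\leqslant s_1+s_2$,
$$\sum_{i\neq j}s_i\frac{r_i}{r_j}\geqslant2\sum_{i<j}\sqrt{s_is_j}\geqslant4s_1+2s_2\geqslant s_1+s_2+s_3.$$
By (A.3), the expectation is negative when $\eta<1$.

Now take two non-parallel families of cylinders, with radii $r_1,r_2$ and intensities $\gamma_1,\gamma_2$ in a fixed ratio. By (A.3), $T(u,u,w)=\frac{2\pi}3s(u,w)$. Lemma 2 then shows that the sign changes at
$$\eta=\frac{\gamma_1r_1^2+\gamma_2r_2^2}{\gamma_1r_1+\gamma_2r_2}\Big(\frac1{r_1}+\frac1{r_2}\Big).$$
Let $r_2=1$ and $r_1=\varepsilon\to0$. This value tends to $1$ if $\gamma_2/\gamma_1=\varepsilon^3$, and to infinity if $\gamma_2/\gamma_1=\varepsilon$. $\square$

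For Theorem 3 we need an integral formula for $T$. Let $\rho$ be a finite signed measure and $f=\mathbf S\rho$. Let $\partial_wf(y)$ be the derivative of $f$ along the great circle through $y$ and $w$. Then
$$T(\rho,\rho,w)=\frac16\int_{S^2}\frac{f(y)^2-(\partial_wf(y))^2}{s(y,w)}\,\omega(\mathrm dy).\tag{A.6}$$
Indeed, $V(K,L,B(w))$ is $\pi/3$ times the mean mixed area of the projections of $K$ and $L$ onto the planes containing $w$. Each mixed area equals $\frac12\int_0^{2\pi}(h_Kh_L-h_K'h_L')$. Bilinearity and polar coordinates about $w$ give (A.6).

Define
$$H(u,x,w):=T(u,x,w)-\frac\pi3\big(s(u,w)+s(x,w)\big)=\frac\pi3s(u,x)-\Delta(u,x,w).$$
Since $T(u,u,w)=\frac{2\pi}{3}s(u,w)$, we have
$$T(\rho,\rho,w)=-2H(u,x,w)\qquad\text{for }\rho=\delta_u-\delta_x.\tag{A.7}$$

**Lemma 3.** *Let $\varepsilon=s(u,x)>0$.*

(i) *For all $w$, $\;-C\varepsilon^2\leqslant H(u,x,w)\leqslant\frac\pi3\varepsilon$.*

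(ii) *If $s(u,w)\geqslant\delta>0$, then $H(u,x,w)\leqslant C\delta^{-2}\varepsilon^2\log(2/\varepsilon)$.*

(iii) *If $s(u,w)>0$ and $x\to u$ along a great circle, then $H(u,x,w)/\varepsilon^2\to\infty$.*

**Proof of Lemma 3.** We use (A.6) and (A.7) with $f=s(\cdot,u)-s(\cdot,x)$. The triangle inequality gives $|f|\leqslant\varepsilon$, and $\int s(y,w)^{-1}\omega(\mathrm dy)=2\pi^2$. This proves the lower bound in (i). The upper bound is (A.3).

The spherical gradient of $s(\cdot,u)$ at $y$ is $-\langle y,u\rangle(u-\langle y,u\rangle y)/s(y,u)$. It has norm at most $1$, and its derivative in $u$ is $O(1/s(y,u))$. Hence
$$\|\nabla f(y)\|\leqslant C\min\{1,\varepsilon/s(y,u)\}.$$
Splitting the integral in (A.6) at $s(y,u)=\delta/2$ gives (ii).

For (iii), take polar coordinates $(\vartheta,\varphi)$ about $u$, with $x$ on the meridian $\varphi=0$. Away from $\pm u$, the functions $f/\varepsilon$ converge with their first derivatives to $f_0=\cos\vartheta\cos\varphi$. If $w$ lies on the meridian $\varphi_0$, then near $u$
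$$|\partial_wf_0|=\frac{|\sin\varphi\,\sin(\varphi-\varphi_0)|}{\vartheta}+O(1).$$
This is not square integrable, so Fatou's lemma gives (iii). $\square$

**Proof of Theorem 3.** By (3.1), it suffices to consider $G_\tau$.

(a) By (A.2), Minkowski's inequality $V(K_\mu,B^3,B^3)^2\geqslant V(K_\mu,K_\mu,B^3)V(B^3)$ says that $E(\mu)\leqslant\pi/4=E(\sigma)$. Corollary 1 gives
$$G_\tau(\mu)\geqslant\frac{\pi^3}{12}\Big(\tau-\frac{24}{\pi^2}\Big)E(\mu),$$
with equality exactly for $\sigma$ and for the uniaxial measures. Both assertions follow.

(b) By (A.4),
$$G_\tau(\mu)=\pi(\tau-2)E(\mu)-\tau\Delta(\mu,\mu,\mu).\tag{A.8}$$
The maximizers are therefore the uniaxial measures if $\tau<2$, and the measures with at most two axes if $\tau=2$.

Let $\tau>2$ and let $\mu$ be a maximizer. It is not uniaxial, since measures with two axes have $G_\tau>0$. We use the first and second variation, as is customary for pair energies (compare [2]).

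Varying $\mu$ towards a uniaxial measure shows that
$$\Phi(x):=3\tau T(\mu,\mu,x)-4\pi\mathbf S\mu(x)\leqslant\int\Phi\,\mathrm d\mu\qquad\text{for all }x.$$
So $\Phi$ attains its maximum at every point of the support of $\mu$. Moreover,
$$3\tau T(\rho,\rho,\mu)\leqslant2\pi s(\rho,\rho)\tag{A.9}$$
for every signed measure $\rho$ of total mass zero carried by finitely many points of the support. To see this, first let $\rho$ have mass zero and a bounded even density with respect to $\mu$, and differentiate $G_\tau(\mu+t\rho)$ twice at $t=0$. The stated case follows by weak approximation, since $s$ and $T$ are continuous and even in each argument.

Suppose that $m:=\mu(\{u,-u\})\geqslant2/\tau$. Let $\mu'\neq0$ be the restriction of $\mu$ to $S^2\setminus\{u,-u\}$. Expanding $T(\mu,\mu,x)$ gives
$$\Phi(x)=\text{const}+h(x)+6\tau m\int H(u,x,w)\,\mu'(\mathrm dw),$$
$$h:=2\pi(\tau m-2)\mathbf S\mu+3\tau T(\mu',\mu',\cdot).$$
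The function $h$ is a support function, because $T(\mu',\mu',\cdot)$ is a positive multiple of the sine transform of the area measure of $D_{\mu'}$.

Let $x_\pm=u\cos t\pm e\sin t$, where $e\perp u$ is a unit vector. Sublinearity gives
$$h(x_+)+h(x_-)\geqslant2h(u)\cos t=2h(u)-O(t^2).$$
By Lemma 3(i), (iii) and Fatou's lemma, $t^{-2}\int H(u,x_\pm,w)\,\mu'(\mathrm dw)\to\infty$ as $t\to0$. Since $H(u,u,w)=0$, we obtain $\Phi(x_+)+\Phi(x_-)>2\Phi(u)$ for small $t$. This is a contradiction, so all weights are less than $2/\tau$.

Suppose next that the support has an accumulation point $u$. For $x$ in the support, (A.7) and (A.9) give
$$\int H(u,x,w)\,\mu(\mathrm dw)\geqslant\frac{2\pi}{3\tau}\,s(u,x).$$
Divide by $s(u,x)$ and let $x\to u$. By Lemma 3(i) and (ii), the quotient $H/s(u,x)$ is bounded above by $\pi/3$ and tends to zero for $w\neq\pm u$. Hence $\mu(\{u,-u\})\geqslant2/\tau$, which we have excluded. The support is therefore finite.

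(c) We adapt Goodman's count of triangles in a graph [5]. For three directions, let $s_1\leqslant s_2\leqslant s_3$ be their pairwise sines, and put
$$\Gamma:=\tfrac13\big(2(s_1s_2+s_2s_3+s_3s_1)-s_1-s_2-s_3\big).$$
Then
$$E(\mu)-\tfrac12\leqslant E(\mu)-\tfrac12+\tfrac12\int(1-2\mathbf S\mu)^2\,\mathrm d\mu=\int\Gamma\,\mathrm d\mu^{\otimes3}.$$
We have $\Gamma\leqslant0$ if $s_3\leqslant1/2$. In all cases,
$$3\Gamma=s_1(2s_2+2s_3-1)-s_2(1-s_3)-s_3(1-s_2)\leqslant3s_1.$$

On the set $\{s_3\geqslant1/2\}$ we have $\Delta\geqslant cs_1$. For small $s_1$ this follows from Lemma 3(ii), which gives $\Delta\geqslant\frac\pi3s_1-Cs_1^2\log(2/s_1)$. For $s_1$ bounded away from zero it follows from compactness and the strict positivity of $\Delta$. Thus $\Gamma\leqslant C\Delta$ everywhere.

For $\tau>2$, (A.8) now yields
$$G_\tau(\mu)-\frac\pi2(\tau-2)\leqslant\big(C\pi(\tau-2)-\tau\big)\Delta(\mu,\mu,\mu).$$
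The coefficient is negative for $\tau$ close to $2$. In that range $G_\tau(\mu)\leqslant\frac\pi2(\tau-2)$, with equality exactly when $\Delta(\mu,\mu,\mu)=0$ and $E(\mu)=1/2$. Two axes $\pm u,\pm v$ with weights $p$ and $1-p$ have $E=2p(1-p)s(u,v)$. This equals $1/2$ exactly when $p=1/2$ and $u\perp v$.

(d) Let $P_j$ be the Legendre polynomials. For an even signed measure $\rho$, put
$$\rho_j(x):=(2j+1)\int P_j(\langle x,y\rangle)\,\rho(\mathrm dy),\qquad\|\rho\|_{-\alpha}^2:=\sum_{j\geqslant2}j^{-2\alpha}\|\rho_j\|^2,$$
where $\|\rho_j\|$ is the norm in $L^2(\sigma)$. The norms with $\alpha=3/2$ and $\alpha=2$ are finite, since $\|\rho_j\|^2=O(j)$.

The sine transform is a multiple of the composition of the cosine and spherical Radon transforms. Their multipliers [6] show that, on harmonics of even degree $j\geqslant2$, it acts as multiplication by
$$\lambda_j=-\frac\pi2\,\frac{P_j(0)^2}{(j-1)(j+2)},\qquad-\lambda_j\asymp j^{-3}.$$
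Consequently, if $\rho$ has total mass zero and $f=\mathbf S\rho$, then
$$-s(\rho,\rho)\asymp\|f\|_{H^{3/2}}^2\asymp\|\rho\|_{-3/2}^2,\qquad\|\nabla f\|_{L^2}^2\asymp\|\rho\|_{-2}^2.\tag{A.10}$$
Averaging (A.6) over $w$ also gives
$$T(\rho,\rho,\sigma)=\frac\pi{12}\int\big(f^2-\tfrac12\|\nabla f\|^2\big)\,\mathrm d\omega\leqslant-c\|\rho\|_{-2}^2,\tag{A.11}$$
because $f$ contains only harmonics of degree at least two.

Let $\tau$ be large, let $\mu$ be a maximizer, and put $\nu:=\mu-\sigma$.

*Step 1: comparison with $\sigma$.* We have $T(\mu,\sigma,\sigma)=W(\sigma)$ and
$$0\leqslant T(\mu,\mu,\sigma)=W(\sigma)+T(\nu,\nu,\sigma)\leqslant W(\sigma).$$
Minkowski's quadratic inequality and (A.11) give
$$W(\mu)\leqslant\frac{T(\mu,\mu,\sigma)^2}{W(\sigma)}\leqslant T(\mu,\mu,\sigma)\leqslant W(\sigma)-c\|\nu\|_{-2}^2.$$
Also $E(\mu)=E(\sigma)+s(\nu,\nu)$. Since $G_\tau(\mu)\geqslant G_\tau(\sigma)$, it follows that
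$$\tau\|\nu\|_{-2}^2\leqslant C\|\nu\|_{-3/2}^2.\tag{A.12}$$

*Step 2: the lower bound for $N$.* For $0<t\leqslant1$, the Poisson kernel satisfies
$$k_t(x,y):=\sum_{j\geqslant0}(2j+1)e^{-jt}P_j(\langle x,y\rangle)\asymp t^{-2}\Big(1+\frac{\|x-y\|^2}{t^2}\Big)^{-3/2}.\tag{A.13}$$
Put
$$Q(t):=t^2\iint k_t\,\mathrm d\mu\,\mathrm d\mu=t^2\sum_{j\geqslant0}e^{-jt}\|\mu_j\|^2.$$
Since $\mu$ is positive, (A.13) shows that $Q(t')\leqslant CQ(t)$ for $t'\leqslant t$. The bound $e^{-jt}\leqslant C(jt)^{-4}$ gives
$$Q(t)\leqslant t^2+Ct^{-2}\|\nu\|_{-2}^2.\tag{A.14}$$

In the series for $\|\nu\|_{-3/2}^2$, the terms with $j\leqslant1/t$ sum to at most $t^{-1}\|\nu\|_{-2}^2$. For $i\geqslant0$, those with $2^i/t<j\leqslant2^{i+1}/t$ sum to at most
$$C2^{-i}t\,Q(2^{-i}t)\leqslant C2^{-i}t\,Q(t).$$
Together with (A.12) and (A.14), this gives
$$\tau\|\nu\|_{-2}^2\leqslant C_0\big(t^3+t^{-1}\|\nu\|_{-2}^2\big)$$
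with an absolute constant $C_0$. Choose $t=2C_0/\tau$. Then
$$\|\nu\|_{-2}\leqslant C\tau^{-2},\qquad Q(t)\leqslant C\tau^{-2}.\tag{A.15}$$
By (b), $\mu$ is carried by $2N$ points. The Cauchy–Schwarz inequality and (A.13) yield
$$\frac1{2N}\leqslant\sum_x\mu(\{x\})^2\leqslant CQ(t)\leqslant C\tau^{-2}.$$

*Step 3: small caps have small mass.* Let $A(x,t):=\{y\in S^2:\|x-y\|\leqslant t\}$ and $t_0:=\tau^{-2/3}$. We have $|\nu_j(x)|\leqslant\sqrt{2j+1}\,\|\nu_j\|$. By (A.13), the Cauchy–Schwarz inequality and (A.15),
$$\mu(A(x,t))\leqslant Ct^2\Big(1+\sum_{j\geqslant2}e^{-jt}|\nu_j(x)|\Big)\leqslant Ct^2\big(1+t^{-3}\|\nu\|_{-2}\big)\leqslant Ct^2\tag{A.16}$$
for $t_0\leqslant t\leqslant1$. The final bound is trivial for $t>1$.

*Step 4: the upper bound for $N$.* We use the fractional Hardy inequality [7],
$$\int_{\mathbb R^2}\frac{|g(x)|^2}{\|x\|}\,\mathrm dx\leqslant C\|g\|_{H^{1/2}(\mathbb R^2)}^2.$$
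Functions in $H^{1/2}$ of a disc extend boundedly to the plane [4, Theorem 5.4]. After scaling and a bi-Lipschitz change of coordinates, we therefore have, for $A=A(w,t_0)$,
$$\int_A\frac{\|g(x)\|^2}{\|x-w\|}\,\omega(\mathrm dx)\leqslant C\iint_{A\times A}\frac{\|g(x)-g(y)\|^2}{\|x-y\|^3}\,\omega(\mathrm dx)\,\omega(\mathrm dy)+\frac C{t_0}\int_A\|g\|^2\,\mathrm d\omega.\tag{A.17}$$

Let $\rho$ be even, finitely supported and of total mass zero. Put $g=\nabla\mathbf S\rho$, regarded as a function with values in $\mathbb R^3$. Since $s(x,w)^{-1}\leqslant\|x-w\|^{-1}+\|x+w\|^{-1}$ and $\mu$ is even, (A.6) gives
$$-T(\rho,\rho,\mu)\leqslant C\iint\frac{\|g(x)\|^2}{\|x-w\|}\,\omega(\mathrm dx)\,\mu(\mathrm dw).$$

By (A.16) and a dyadic decomposition, the region $\|x-w\|>t_0$ contributes at most $C\|g\|_{L^2}^2$. For the other region, integrate (A.17) against $\mu(\mathrm dw)$. By Fubini's theorem and (A.16), its contribution is at most
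$$Ct_0^2\big(\|g\|_{H^{1/2}}^2+t_0^{-1}\|g\|_{L^2}^2\big).$$
Using (A.10), we conclude that
$$-T(\rho,\rho,\mu)\leqslant C\big(\|\rho\|_{-2}^2+\tau^{-4/3}\|\rho\|_{-3/2}^2\big).\tag{A.18}$$

Suppose that $N>(J+1)^2$ for an integer $J\geqslant1$. The harmonics of degree at most $J$ span a space of dimension $(J+1)^2$. Hence there is a non-zero even signed measure $\rho$ on the support of $\mu$ that annihilates all of them. It has total mass zero and satisfies $\|\rho\|_{-2}^2\leqslant J^{-1}\|\rho\|_{-3/2}^2$.

Combining (A.9), (A.10) and (A.18), and dividing by $\|\rho\|_{-3/2}^2>0$, we obtain
$$1\leqslant C_1\big(\tau J^{-1}+\tau^{-1/3}\big)$$
with an absolute constant $C_1$. This is false for $J=\lceil2C_1\tau\rceil$ and large $\tau$. Therefore $N\leqslant C\tau^2$. $\square$
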